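# FEEDBACK LOOPS WITH JITTERED SCORES CAN BE CALIBRATED UP TO A NEARLY LINEAR BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discovery loop scores formulas on $T$ days of data and uses the scores to choose what to try next. Its result can be tested by rerunning it on shuffled data, which is exact if shuffling leaves the law of the market unchanged. The null hypothesis of interest is weaker: every formula has mean zero. We determine, up to a factor $T^{o(1)}$, how many evaluations $M$ a loop can make before this null can no longer be imitated. We assume that daily contributions are bounded, stationary, serially uncorrelated and dependent over a fixed range. We also assume that each score carries Gaussian jitter of size $\tau\le1$. First, we show that the usual synthetic datasets fail early. At fixed $\tau$, the shuffle can reject a true null with probability tending to one once $M\gg T^{1/2}$. With a fixed number of reruns, every black-box test based on reweighting the days loses validity or power once $M\gg T^{2/3}$. Second, we pass these barriers by answering the loop from a Gaussian model in which a few stretches of data have *negative* variance. For every searcher and every $\eta>0$, this recovers the null law of any discovery statistic when $M\le\tau^2T^{1-\eta}$. Nineteen reruns then give an asymptotically valid 5% test. Third, no method recovers the null law in general once $M$ is of order $\tau^2T$.

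## 1 INTRODUCTION

An alpha miner proposes a formula, reads its backtest, and proposes another. Anonymous (2026) shows that this feedback breaks the standard tests for data snooping, and repairs them by rerunning the whole search on permuted returns. The repair moves the burden from the searcher to the null data. A search that can tell the synthetic market from a real but unprofitable one may behave differently on the two.

Exactness of the permutation test needs returns to be exchangeable across stocks given the features. The hypothesis being tested says only that no formula has an edge. It leaves covariances, skewness and all higher moments free, and it allows features built from earlier returns. None of these is known, and a long search has many chances to probe them. We ask how long a search can run before one dataset no longer suffices to simulate its behaviour under the null.

**Contributions.** All results concern the model of Section 3: bounded, stationary, serially uncorrelated, finitely dependent rows, and sample-mean scores with Gaussian jitter $\tau$.

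1. **Every searcher can be calibrated up to a nearly linear budget** (Theorem 1). We construct an evaluator that recovers the null probability of any event in the search when $M\le\tau^2T^{1-\eta}$. It uses no knowledge of the searcher and no extra calls to the proposer.
2. **That budget is optimal up to $T^{o(1)}$** (Theorem 2). At $M\ge c\tau^2T$, no function of the data estimates all such probabilities. In particular, some jitter is necessary for this goal.
3. **Shuffling and reweighting stop polynomially earlier** (Propositions 1 and 2). The shuffle can have size tending to one beyond $T^{1/2}$. Beyond $T^{2/3}$, a searcher can recognise any substantial reweighting of the rows. For independent rows, both exponents are attained by wild bootstraps (Proposition 3).

For independent rows, fixed jitter and a fixed number of reruns, the options are ordered as follows.

| null supplied to the searcher | works if | can fail if |
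|---|---|---|
| random sign flips | $M\ll T^{1/2}$ | $M\gg T^{1/2}$ |
| best black-box reweighting of rows | $M\ll T^{2/3}$ | $M\gg T^{2/3}$ |
| evaluator of Section 4 | $M\le T^{1-\eta}$ | $M\ge cT$, as can every method |

## 2 RELATED WORK

**Data snooping and replay.** White (2000) and Hansen (2005) test mean restrictions for a fixed list of strategies. Anonymous (2026) allows any searcher and assumes invariance. Gunsilius et al. (2026) replay an agent on subsamples and obtain conditional validity when its selection behaviour stabilises. They also note that an agent reading the raw data can recognise a bootstrap sample. We restrict the searcher to scores, and require neither invariance nor stability.

**High-dimensional bootstrap.** For fixed coordinates, the bootstrap is valid over rectangles in very high dimension (Chernozhukov et al., 2017). Matching third moments (Liu, 1988; Mammen, 1993) helps for maxima (Deng & Zhang, 2020; Koike, 2024), and for balls in dimension $o(\sqrt T)$ (Zhilova, 2020). These results use the shape of the event. The events generated by a feedback loop have no prescribed shape. To our knowledge, Theorem 1 is new even without feedback, where it calibrates any Borel function of a jittered mean in dimension $T^{1-\eta}$.

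**Adaptive data analysis.** Noisy answers limit overfitting (Dwork et al., 2015; Russo & Zou, 2016). Our jitter is too small for that purpose: the searcher of Proposition 1 reaches a spurious score that grows polynomially in $T$. We reproduce the law of the overfitting. Each rerun reads a vanishing fraction of the rows, so the task is related to sample amplification (Axelrod et al., 2020), with an observer limited to queries.

**Borrowed tools.** We use Lindeberg replacement (see Chatterjee, 2006), a factorisation for finitely dependent sums in the spirit of Heinrich (1982), and the cancellation of real Gaussian noise by imaginary noise (Stefanski, 1989). The new steps are to realise the imaginary noise by an actual sequential evaluator, and to prove that no searcher is likely to expose it.

## 3 WHY SYNTHETIC DATASETS FAIL

Let $\mathcal F$ be a countable set of formulas. Row $t$ of the data $D$ is a random function $X_t:\mathcal F\to[-1,1]$, for example the rank information coefficient of each formula on day $t$.

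**Assumption 1 (Market).** *The sequence $(X_t)$ is stationary. For a known $L\ge0$, the rows up to any time $t$ are independent of the rows after $t+L$. For $s\ne t$ and all $f,f'$, $\operatorname{Cov}(X_s(f),X_t(f'))=0$.*

This covers formulas with bounded lookback applied to i.i.d. returns, when each contribution has mean zero given the past. Write $\mu(f)=\mathbb EX_t(f)$. The null hypothesis $H_0$ is $\mu\equiv0$.

A *searcher* has a seed independent of $D$ and makes at most $M$ evaluations. It chooses $f_j$ as a measurable function of its seed and $y_1,\dots,y_{j-1}$, and receives
$$y_j=S_D(f_j)+\tau N_j,\qquad S_D(f)=T^{-1/2}\sum_{t\le T}X_t(f),\tag{1}$$
where the $N_j$ are independent standard normals. The *transcript* consists of the seed and the answers. A *discovery statistic* $A$ is any real measurable function of the transcript, such as $\max_jy_j$.

Let $P_0$ be the law of the transcript when $S_D$ is replaced by $S_D-\sqrt T\mu$. Under $H_0$ this is the law of the real run. The market, searcher, statistic, $M$ and $\tau$ may all vary with $T$.

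**Definition 1 (Calibration).** *A calibration is a randomised rule that uses $D$ to answer the searcher. With $P^*(\cdot\mid D)$ the law of the resulting transcript, its error is*
$$\mathrm{err}=\sup_E\Big(\mathbb E\big(P^*(E\mid D)-P_0(E)\big)^2\Big)^{1/2},$$
*the supremum being over events. A run may abort, in which case it reports $A=+\infty$.*

From $R$ reruns, independent given $D$, form
$$\hat p=\frac{1+\#\{r:A_r^*\ge A\}}{R+1}.\tag{2}$$
The *ideal* p-value uses independent draws from $P_0$ instead. It is exactly valid under $H_0$ by exchangeability.

**Lemma 1.** *The two p-values can be coupled to agree with probability at least $1-CR\,\mathrm{err}^{2/3}$, with $C$ absolute.*

The proof is in Appendix B.

### 3.1 IMPOSSIBILITY

**Proposition 1 (The shuffle fails beyond $\sqrt T$).** *Fix $\tau\in(0,1]$ and $R$, and let $M/\sqrt T\to\infty$. There are a three-stock market with i.i.d. rows satisfying $H_0$, scored by rank correlation, and a searcher with $A=\max_jy_j$, for which within-date permutation gives $\hat p=1/(R+1)$ with probability tending to one.*

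In this market the shuffle preserves every mean and covariance. It removes skewness, and the searcher notices. The exactness result of Anonymous (2026) is not contradicted, since its invariance assumption fails here.

One might try better synthetic data. A *reweighting test* runs the searcher $R$ times, with fresh seeds and jitter, on scores $T^{-1/2}\sum_tw_tX_t(f)$. It chooses each $w\in\mathbb R^T$, and its final decision, from its own coins and the statistics reported so far. The real run is the case $w\equiv1$. The class includes sign flips, subsampling, and multiplier, block and iterated bootstraps of the rows.

**Proposition 2 (Every reweighting fails beyond $T^{2/3}$).** *There are absolute $c,C>0$ with the following property. Let $T$ be large, $\tau\in[0,1]$, $CT^{2/3}\le M\le T$ and $\theta=\exp(-cM/T^{2/3})$. There are two problems, each consisting of an i.i.d. market, a searcher and a statistic $A\in\{0,1\}$, such that:*

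- *the first satisfies $H_0$;*
- *in the second, the real run has $A=1$ with probability at least $1-2\theta$, while $P_0(A=1)\le\theta$;*
- *the rejection probabilities of any reweighting test on the two problems differ by at most $2R\theta$.*

Thus a valid test has essentially no power where the ideal test has full power. The obstruction is a fourth moment. To imitate the sample, the weights need second, third and fourth moments equal to one. This forces the average of $w_t^2(w_t-1)^2$ to vanish, and then $w\equiv1$. Both propositions are proved in Appendix C.

### 3.2 VALIDITY AT SMALL BUDGETS

**Proposition 3.** *Suppose the rows are i.i.d., $H_0$ holds and $\tau\in(0,1]$. Calibrate with bounded i.i.d. weights of mean zero and variance one. For every searcher, $\mathrm{err}^2\le CM/(\tau^2\sqrt T)$. If also $\mathbb Ew_t^3=1$, then $\mathrm{err}^2\le CM^{3/2}/(\tau^3T)$. Here $C$ depends only on the bound on the weights.*

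The proof is in Appendix D.

## 4 NULL CALIBRATION WITHOUT A NULL DATASET

A rerun needs answers only for the $M$ formulas that the searcher actually tries. Those answers need not extend to a consistent market for all of $\mathcal F$. We use this freedom to match moments that real weights cannot match.

### 4.1 NULL CONSTRUCTION

Choose an order $k\ge3$ and a sampling rate $\delta\in(0,1]$. Appendix A.3 constructs a window length $b$, constants $a$ and $s\ge1$, the probability $q=a^{-5/2}$, and a finitely supported random vector $U\in\mathbb R^{b-1}$. They depend only on $k$, $L$ and $\delta$.

Put $\ell=b+L$. Cut the data into $G=\lfloor T/\ell\rfloor$ stretches of $\ell$ rows, and call the first $b$ rows of each a *window*. Windows are independent. The *contrast* of a vector in $\mathbb R^b$ is its projection onto the sum-zero subspace, written in a fixed orthonormal basis. Let $x_g(f)\in\mathbb R^{b-1}$ be the contrast of $(X_t(f))_{t\in\text{window }g}$, divided by $\tau\sqrt{\delta T}$.

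Each rerun proceeds as follows.

1. Retain each window independently with probability $\delta$, giving a set $\mathcal I$. Mark each retained window independently with probability $q$, giving $\mathcal B\subseteq\mathcal I$. Draw an independent copy $U_g$ of $U$ for each $g\in\mathcal B$.
2. Define
$$m(f)=a\sum_{g\in\mathcal B}\langle U_g,x_g(f)\rangle,$$
$$\Gamma(f,f')=s\sum_{g\in\mathcal I\setminus\mathcal B}\langle x_g(f),x_g(f')\rangle-a^2\sum_{g\in\mathcal B}\langle x_g(f),x_g(f')\rangle .$$
3. On receiving $f_j$, form $\Omega_j=I+(\Gamma(f_i,f_{i'}))_{i,i'\le j}$. Abort unless $\Omega_j\succeq I/2$. Otherwise draw $y_j/\tau$ from the conditional law of the last coordinate of $N((m(f_i))_{i\le j},\Omega_j)$, given that the earlier coordinates equal $y_1/\tau,\dots,y_{j-1}/\tau$.

We call step 3 the *Gaussian evaluator* with mean $m$ and kernel $\Gamma$. With Cholesky updates, an answer costs $O(MT+M^2)$ arithmetic operations beyond computing the formula's daily contributions.

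### 4.2 CALIBRATED P-VALUE

**Theorem 1 (Calibration up to a nearly linear budget).** *Let Assumption 1 hold, let $\tau\in(0,1]$, and put $\varepsilon^2=M/(\tau^2\delta T)$. For every searcher, the construction above has*
$$\mathrm{err}\le\tfrac12\sqrt\delta+C_{k,L}\big(\varepsilon+T\varepsilon^{k+1}\big).$$
*In particular, if $M\le\tau^2T^{1-\eta}$ with $\eta\in(0,1)$, then $\delta=T^{-\eta/2}$ and $k=\lceil4/\eta\rceil$ give $\mathrm{err}\le C_{\eta,L}T^{-\eta/4}$.*

With these choices, Lemma 1 gives
$$\Pr_{H_0}(\hat p\le\alpha)\le\alpha+C_{\eta,L}\,R\,T^{-\eta/6}.$$
Theorem 1 does not assume $H_0$. The test therefore also has the power of the ideal test, up to the same error, under every alternative satisfying Assumption 1. The bounds do not depend on the size of the grammar or on the covariance of its scores.

### 4.3 WHY THE SEARCHER CANNOT EXPOSE THE CONSTRUCTION

A negative variance acts as an imaginary weight, and complex weights can match any finite list of moments. The marked windows are rare enough that their variance, of order $qa^2$, is small. They are large enough that $qa^3$ is large, so they can correct every moment from the third to the $k$th.

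The kernel $\Gamma$ need not be positive semidefinite, and a searcher that found its negative directions would force an abort. However, marking one more window multiplies the likelihood of *any* transcript by at most a constant that does not depend on $a$. Given everything the searcher has seen, the marked set is therefore still dominated by a sparse independent set. A matrix Chernoff bound then applies, although the formulas were chosen adaptively (Appendix A.4).

## 5 THE LIMIT OF EVERY CALIBRATION

**Theorem 2 (No calibration at a linear budget).** *For every $c\in(0,1]$ there is $c'>0$ such that the following holds for all large $T$. Let $\tau\in[0,1]$ and $M\ge\max(1,c\tau^2T)$. There are a searcher, an event $E$ and two i.i.d. markets satisfying $H_0$ such that every estimator of $P_0(E)$ from $D$ has root mean squared error at least $c'$ in one of the markets.*

The estimator may read the searcher's code and rerun it without limit. The proof is in Appendix B. Together, the two theorems identify $M/(\tau^2T)$ as the governing ratio. Calibration is possible when it is polynomially small, and impossible in general when it is bounded below.

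## 6 DISCUSSION

Calibrating a feedback loop does not require an invariant market or a well-behaved searcher. In our model it requires a little jitter and somewhat fewer evaluations than observations. The jitter may vanish: a budget of $T^{0.9}$ is covered with $\tau=T^{-0.04}$.

The results have limits. Jitter must be present in the real run, so the evaluator changes slightly even though the proposer does not. Scores are sample means, and studentised scores, unbounded contributions and infinite memory are not covered. The constants grow quickly with $k$ and $L$, and we report no experiments. We do not claim that the method is accurate on a few years of daily data, or that the experiments of Anonymous (2026) are miscalibrated.

The test concerns the global null and does not certify individual formulas when others have real effects. Theorem 2 rules out recovering the null law. It does not rule out conservative tests, or exact tests under further symmetry.

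## A PROOF OF THEOREM 1

In this appendix $c$ and $C$ depend only on $k$ and $L$. We may assume $\varepsilon\le c$ and $T\varepsilon^{k+1}\le1$, since otherwise the bound is trivial. In particular $M\le T$. Divide all answers by $\tau$, fix the seed, and pad the search to exactly $M$ evaluations.

A vector $y\in\mathbb R^M$ now determines $f_1,\dots,f_M$. For a function $v$ on $\mathcal F$, write $v[y]=(v(f_j))_{j\le M}$. Let $\varphi_\Omega$ be the $N(0,\Omega)$ density, extended analytically to complex arguments.

Consider a Gaussian evaluator with any real mean $m$ and symmetric kernel. Multiplying its conditional densities shows that its completed runs have sub-probability density
$$\varphi_{\Omega(y)}(y-m[y])\,\mathbf 1\{\Omega(y)\succeq I/2\},\qquad \Omega(y)=\Omega_M.\tag{3}$$
The analogous formula holds for the first $j$ answers.

### A.1 Matching moments under feedback

For a finite signed measure $\nu$ on complex functions on $\mathcal F$, define
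$$\|\nu\|=\sup_{m,\Gamma}\int_{\Omega(y)\succeq\frac23I}\Big|\int\varphi_{\Omega(y)}\big(y-m[y]-v[y]\big)\,\nu(dv)\Big|\,dy,$$
where $m$ ranges over real functions and $\Gamma$ over real symmetric kernels. Products of measures denote convolution, and $1$ is the point mass at zero. A real shift can be absorbed into $m$. Hence
$$\|\nu\pi\|\le|\pi|\,\|\nu\|\quad\text{if $\pi$ is supported on real functions,}\tag{4}$$
where $|\pi|$ is the total variation mass.

The *moments of order $r$* of $\nu$ are the numbers $\int(\sum_j\theta_jv(f_j))^r\,d\nu$, over all finite lists of formulas and real coefficients $\theta_j$. We say that $\nu$ *vanishes to order $r$* if its moments of orders $0,\dots,r$ are zero.

Call $\nu$ *local* if it is a linear combination, with absolute coefficients summing to at most $C$, of laws of random functions satisfying
$$\sup_f|v(f)|\le C(1+|Z|)\,\varepsilon/\sqrt M.$$
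Here $Z$ is a standard Gaussian vector of dimension at most $C$.

**Lemma 2.** *If $\nu$ is local and vanishes to order $r\le k$, then $\|\nu\|\le C\varepsilon^{r+1}$.*

*Proof.* For $\Omega\succeq\frac23I$, real $p$ and complex $z$,
$$|\varphi_\Omega(p-z)|=\varphi_\Omega(p-\operatorname{Re}z)\,e^{\frac12(\operatorname{Im}z)^\top\Omega^{-1}\operatorname{Im}z}\le\varphi_\Omega(p-\operatorname{Re}z)\,e^{|z|^2}.$$
Put $h_y(\lambda)=\int\varphi_{\Omega(y)}(y-m[y]-\lambda v[y])\,d\nu$. We have $|v[y]|\le C(1+|Z|)\varepsilon$ for every $y$. So $h_y$ is analytic near the disc $|\lambda|\le c/\varepsilon$. Applying (3) with mean $m+\operatorname{Re}(\lambda v)$ gives $\int_{\Omega(y)\succeq\frac23I}|h_y(\lambda)|\,dy\le C$ on that disc.

For fixed $y$ the formulas are fixed, so the Taylor coefficients of $h_y$ vanish through order $r$. Therefore
$$h_y(1)=\frac1{2\pi i}\oint_{|\lambda|=c/\varepsilon}\frac{h_y(\lambda)}{\lambda^{r+1}(\lambda-1)}\,d\lambda .$$
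Take absolute values and integrate over $y$. ∎

### A.2 Factorising the serial dependence

Let $u_t=(X_t-\mu)/(\tau\sqrt T)$, so that $\sup_f|u_t(f)|\le2\varepsilon/\sqrt M$. Let $\Pi_n$ be the law of $u_1+\dots+u_n$, with $\Pi_0=1$. Let $\Delta_t$ be the point mass at $u_t$ minus $1$. Write $\nu\approx\nu'$ when $\|\nu-\nu'\|\le C\varepsilon^{k+1}$.

A *chain* of length $r$ is a sequence $n=t_1>\dots>t_r$ whose consecutive gaps are at most $L$. Put $J=kL+1$. For $1\le j\le J$, let $e_j$ be the sum of $\mathbb E[\Delta_{t_1}\cdots\Delta_{t_r}]$ over chains of length $r\le k$ with $t_r-L-1=n-j$. By stationarity, $e_j$ is the same for all $n\ge J$. It is local, supported on real functions, and has total mass zero.

**Lemma 3.** *There is a polynomial $\Phi$ in $e_1,\dots,e_J$, with coefficients depending only on $k$ and $L$, such that $\Pi_n\approx\Phi\,\Pi_{n-1}$ for $n\ge(k+2)J$. The moments of $\Phi$ of orders $0,1,2$ equal those of the law of $u_1$.*

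*Proof.* Expand $\Pi_n=\mathbb E\prod_{t\le n}(1+\Delta_t)$ as a sum over subsets of $\{1,\dots,n\}$. Subsets omitting $n$ contribute $\Pi_{n-1}$. In any other subset, read its elements downward from $n$ until a gap exceeds $L$.

If the resulting chain has length $r\le k$, the rest of the subset lies in $\{1,\dots,t_r-L-1\}$. Those rows are independent of the chain. Such subsets contribute $\sum_je_j\Pi_{n-j}$.

Group the remaining subsets by their largest $k+1$ elements. There are at most $C$ groups, and each contributes
$$\mathbb E\Big[\Delta_{t_1}\cdots\Delta_{t_{k+1}}\prod_{t<t_{k+1}}(1+\Delta_t)\Big].$$
Given the data, the first $k+1$ factors form a local measure vanishing to order $k$, and the last product is a real point mass. Lemma 2 and (4) give
$$\Pi_n\approx\Pi_{n-1}+\sum_{j\le J}e_j\Pi_{n-j}\qquad(n\ge J).\tag{5}$$

Now treat the $e_j$ as indeterminates, and let $\mathfrak m$ be the ideal they generate. At $e=0$, the polynomial $\chi(z)=z^J-z^{J-1}-\sum_je_jz^{J-j}$ has a simple root at $1$. Let $\Phi$ be the degree-$k$ Taylor polynomial of this root as a function of $e$. Then $\chi(\Phi)\in\mathfrak m^{k+1}$ and $\Phi\in1+\sum_je_j+\mathfrak m^2$. Polynomial division gives
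$$\chi(z)-\chi(\Phi)=(z-\Phi)\Big(z^{J-1}-\sum_{1\le j<J}d_jz^{J-1-j}\Big),$$
and setting $e=0$ shows that $d_j\in\mathfrak m$.

As a measure, each fixed element of $\mathfrak m^{k+1}$ is local and vanishes to order $k$, so it is $\approx0$. Replace $z^i$ by $\Pi_{n-J+i}$ in the last display and use (5). With $D_n=\Pi_n-\Phi\Pi_{n-1}$, we obtain $D_n\approx\sum_jd_jD_{n-j}$. After $k+1$ iterations every coefficient lies in $\mathfrak m^{k+1}$, so $D_n\approx0$ by (4).

Finally, each $e_j$ vanishes to order one, so elements of $\mathfrak m^2$ have zero second moments. In $\sum_je_j$, the chain of length one contributes the second moments of $u_1$. Chains of length two contribute serial covariances, which are zero. Longer chains vanish to order two. ∎

### A.3 Choosing the parameters

Fix a list of formulas and coefficients, and put $z_t=\sum_j\theta_ju_t(f_j)$. For $1\le r\le k$, the corresponding $r$th moment of any power of $\Phi$ is a fixed linear combination of products of mixed moments of $(z_t)$. Each product has total degree $r$, and each factor involves times spanning at most $kL$.

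Each such product has an unbiased estimator that ignores the mean. Translate its factors so that they are more than $L$ apart. Replace every occurrence of a variable $z_t$ by $z_t-z_{t'}$, using a new time $t'$ more than $L$ beyond all times used so far. By stationarity, independence and $\mathbb Ez_{t'}=0$, the product of these $r$ differences has the required expectation.

All these estimators fit in a window of some length $b\ge2$ depending only on $k$ and $L$, whatever the power of $\Phi$. This defines $b$, and $\ell=b+L$. Differences are functions of the contrast. So there are homogeneous polynomials $P_r$ of degree $r$ on $\mathbb R^{b-1}$, depending only on $k$ and $L$, with
$$\text{$r$th moment of }\Phi^\ell=\mathbb E\,P_r\big(\text{contrast of }(z_1,\dots,z_b)\big).\tag{6}$$
By Lemma 3 and the absence of serial correlation, we may take $P_1=0$ and $P_2(x)=\ell|x|^2/(b-1)$.

Let $q=a^{-5/2}$ and $s=\ell/((b-1)(1-q))$. With $Z\sim N(0,I_{b-1})$ independent of $U$, define the complex weight vector
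$$w=\begin{cases}\sqrt s\,Z&\text{with probability }1-q,\\ a(U+iZ)&\text{with probability }q.\end{cases}$$
Inner products with $w$ are bilinear.

**Lemma 4.** *There is a finite set $\mathcal U$, depending only on $k$ and $L$, such that for all $a\ge C$ and $\delta\in(0,1]$ some law of $U$ on $\mathcal U$ gives*
$$\mathbb E\langle w,x\rangle^r=\delta^{r/2-1}P_r(x)\qquad(1\le r\le k,\ x\in\mathbb R^{b-1}).$$

*Proof.* Let $\gamma$ be the product of $(k+1)$-point Gauss–Hermite rules, and let $\mathcal U$ be its support. It is a probability measure that agrees with $N(0,I)$ on polynomials of degree at most $2k$. For multi-indices of size at most $k$, the Hermite polynomials $H_\beta(u)=\mathbb E(u+iZ)^\beta$ therefore satisfy $\int H_\beta H_{\beta'}\,d\gamma=\beta!\,\mathbf 1\{\beta=\beta'\}$.

Take $q\le1/2$. For $3\le r\le k$ write
$$\delta^{r/2-1}P_r(x)-(1-q)\,\mathbb E\langle\sqrt sZ,x\rangle^r=\sum_{|\beta|=r}c_\beta x^\beta,$$
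where $|c_\beta|\le C$. Set
$$\psi=\sum_{3\le|\beta|\le k}\frac{c_\beta H_\beta}{q\,a^{|\beta|}\,|\beta|!}.$$
Then $\int\psi\,d\gamma=0$, and on $\mathcal U$ we have $|\psi|\le C/(qa^3)=Ca^{-1/2}\le1$. Give $U$ the law $(1+\psi)\gamma$.

By orthogonality, $qa^{|\beta|}\,\mathbb E(U+iZ)^\beta$ is zero for $|\beta|\in\{1,2\}$ and equals $c_\beta\beta!/|\beta|!$ for $3\le|\beta|\le k$. The multinomial theorem finishes the proof. ∎

Put $B=2\exp(\frac12\max_{u\in\mathcal U}|u|^2)$, which does not depend on $a$. Fix $a$ large enough for Lemma 4 and for
$$2qB(a^2+1)\le1/6.\tag{7}$$
This completes the specification of Section 4.1.

Let $W$ be the law of the function $\mathbf 1\{g\in\mathcal I\}\langle w,x_g(\cdot)\rangle$, with $w$ independent of the data and of $\mathcal I$. It is local. Since $x_g$ is $\delta^{-1/2}$ times the contrast of the $u_t$ in window $g$, Lemma 4 and (6) show that $W-\Phi^\ell$ vanishes to order $k$. Lemmas 2 and 3, with (4), give
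$$\Pi_{n+\ell}\approx\Phi^\ell\,\Pi_n\approx W\,\Pi_n\qquad(n\ge(k+2)J).\tag{8}$$

### A.4 The negative variances stay hidden

**Lemma 5.** *Run the evaluator of Section 4.1 on any fixed collection of windows, with any fixed real function added to its mean. With probability at least $1-M^2e^{-c/\varepsilon^2}$, it completes the run and $\Omega_M\succeq\frac34I$.*

*Proof.* Condition on $\mathcal I$. Fix $j$ and $y_1,\dots,y_{j-1}$, which fixes $f_1,\dots,f_j$. Let $\omega(\mathcal B)$ be the joint density of the marked set and these answers, with no abort so far. We claim that
$$\omega(\mathcal B\cup\{g\})\le2qB\,\omega(\mathcal B)\qquad(g\in\mathcal I\setminus\mathcal B).\tag{9}$$

Let $x$ be the matrix with rows $x_g(f_i)$, $i<j$, so that $\|x\|_F^2\le b\varepsilon^2$. Let $\Omega$ be the covariance of the first $j-1$ answers when $g$ is marked. The left side of (9) is zero unless $\Omega\succeq I/2$, so assume this. Unmarking $g$ gives $\Omega'=\Omega+(s+a^2)xx^\top$, which causes no abort either.

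For every real vector $p$ and every $u\in\mathcal U$,
$$p^\top\Omega'^{-1}p=\min_z\Big\{(p-xz)^\top\Omega^{-1}(p-xz)+\frac{|z|^2}{s+a^2}\Big\}\le(p-axu)^\top\Omega^{-1}(p-axu)+|u|^2 .$$
Also $\det\Omega'/\det\Omega\le\exp(2(s+a^2)b\varepsilon^2)\le4$. Hence
$$\varphi_\Omega(p-axu)\le B\,\varphi_{\Omega'}(p).$$
Average over the vectors $U$ of the marked windows, and multiply by the prior odds $q/(1-q)\le2q$. By (3), this proves (9).

Normalise $\omega$ and reveal the marks one at a time. By (9), each has conditional probability at most $2qB$ given the earlier ones. So $\mathcal B$ can be coupled inside a set $\mathcal B'$ that contains each retained window independently with probability $2qB$.

Now let $x_g$ have rows $x_g(f_i)$, $i\le j$, and put $K=\frac14I+\sum_{g\in\mathcal I}x_gx_g^\top$. Since $s\ge1$,
$$\Omega_j-\tfrac34I\succeq K-(a^2+1)\sum_{g\in\mathcal B'}x_gx_g^\top.$$
The matrices $Y_g=\mathbf 1\{g\in\mathcal B'\}(a^2+1)K^{-1/2}x_gx_g^\top K^{-1/2}$ are independent and positive semidefinite. Their norms are at most $\rho=4(a^2+1)b\varepsilon^2$, and $\sum_g\mathbb EY_g\preceq I/6$ by (7).

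For such matrices of dimension $j$, the matrix Chernoff bound (Tropp, 2012) states that
$$\Pr\Big(\lambda_{\max}\Big(\sum_gY_g\Big)\ge1\Big)\le j\,(e/6)^{1/\rho}.$$
So $\Omega_j\succeq\frac34I$ fails with conditional probability at most $Me^{-c/\varepsilon^2}$. Integrate over the earlier answers and sum over $j$. ∎

### A.5 Replacing the market

For $0\le h\le G$, let hybrid $h$ be the evaluator built from $h$ windows of an independent copy of the data, with $u_1+\dots+u_{T-h\ell}$ added to its mean. Hybrid $0$ has law $P_0$. Hybrid $G$, once its fewer than $\ell$ real rows are removed, has law $\mathbb EP^*(\cdot\mid D)$.

To compare hybrids $h-1$ and $h$, condition on the first $h-1$ windows and their random choices. These define a mean $m$ and a covariance $\Omega(y)$. Let $\mathcal G=\{y:\Omega(y)\succeq\frac23I\}$.

Window $h$ changes the covariance by at most $C\varepsilon^2\le1/12$ in operator norm. Thus neither hybrid aborts along a path in $\mathcal G$. By Lemma 5, each completes its run in $\mathcal G$ except with unconditional probability $M^2e^{-c/\varepsilon^2}$.

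On $\mathcal G$, with $x$ the matrix of window $h$, Gaussian integration gives
$$\varphi_{\Omega+sxx^\top}(p)=\mathbb E\varphi_\Omega(p-\sqrt s\,xZ),\qquad\varphi_{\Omega-a^2xx^\top}(p)=\mathbb E\varphi_\Omega(p-iaxZ).$$
The second integral converges because $a^2x^\top\Omega^{-1}x\prec I$. Put $n=T-h\ell$. On $\mathcal G$, the two hybrids therefore have densities $\int\varphi_{\Omega(y)}(y-m[y]-v[y])\,\nu(dv)$, with $\nu=\Pi_{n+\ell}$ and $\nu=W\Pi_n$ respectively. Their total variation distance is at most
$$\|\Pi_{n+\ell}-W\Pi_n\|+M^2e^{-c/\varepsilon^2}.$$

By (8), the first term is at most $C\varepsilon^{k+1}$, except in the at most $C$ steps with $n<(k+2)J$. In those steps, and in the removal of the leftover rows, the difference of measures is local with total mass zero. Lemma 2 bounds its norm by $C\varepsilon$. Finally, $TM^2e^{-c/\varepsilon^2}\le C(T\varepsilon^{k+1})^3\le CT\varepsilon^{k+1}$. Summing over steps and averaging over the seed,
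$$\sup_E\big|\mathbb EP^*(E\mid D)-P_0(E)\big|\le C(\varepsilon+T\varepsilon^{k+1}).\tag{10}$$

### A.6 Dependence on the observed data

Write $P^*(E\mid D)=\mathbb E_{\mathcal I}F_{\mathcal I}$, where $F_{\mathcal I}\in[0,1]$ depends only on the windows in $\mathcal I$. Take the orthogonal Hoeffding decomposition $F_{\mathcal I}=\sum_SF_{\mathcal I}^S$ over sets $S$ of windows. The component $F_{\mathcal I}^S$ vanishes unless $S\subseteq\mathcal I$, which for nonempty $S$ has probability at most $\delta$. By Cauchy–Schwarz,
$$\operatorname{Var}P^*(E\mid D)=\sum_{S\neq\emptyset}\|\mathbb E_{\mathcal I}F_{\mathcal I}^S\|_2^2\le\delta\,\mathbb E_{\mathcal I}\operatorname{Var}F_{\mathcal I}\le\delta/4.$$
With (10), this proves the first claim of Theorem 1. For the second, the stated choices give $\varepsilon\le T^{-\eta/4}$ and $T\varepsilon^k\le1$. ∎

## B PROOFS OF LEMMA 1 AND THEOREM 2

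**Lemma 1.** Let $h_i$ be an $i/n$ quantile of $A$ under $P_0$, for $1\le i<n$. By monotonicity, $\sup_h|P^*(A\ge h\mid D)-P_0(A\ge h)|$ is at most $1/n$ plus the largest discrepancy over the events $\{A\ge h_i\}$ and $\{A>h_i\}$. Its expectation is at most $1/n+\sqrt{2n}\,\mathrm{err}$. Optimising over $n$ gives $C\,\mathrm{err}^{2/3}$. Given $D$ and the real run, couple each of the $R$ indicators in (2) optimally with its ideal counterpart. ∎

**Theorem 2.** Let $X_t(f_j)=B_t\sigma_{tj}$, where $B_t$ is Bernoulli$(p)$ and the $\sigma_{tj}$ are fair signs, all independent. The searcher evaluates $f_1,\dots,f_M$. The statistic $Q=M^{-1}\sum_jy_j^2$ has mean $p+\tau^2$.

Given $(B_t)$, with average $\bar B$, the $y_j$ are i.i.d. with second moment $\bar B+\tau^2$ and fourth moment at most $3(\bar B+\tau^2)^2$. Put $p_0=\frac14\max(\tau^2,1/T)$, so that $M\ge4cp_0T$. For $p\ge p_0$,
$$\operatorname{Var}Q\le\frac pT+\frac{2\,\mathbb E(\bar B+\tau^2)^2}{M}\le\frac pT+\frac{58p^2}M\le\frac{16p^2}{c\,p_0T}.$$

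Let $p_1=p_0+\Delta$, where $\Delta=\lambda\sqrt{p_0/T}$ and $\lambda\ge1$ is a constant. For large $T$, $p_1\le1$. Under $p_0$ the variance is at most $16\Delta^2/(c\lambda^2)$. Under $p_1$ it is at most $144\Delta^2/c$, because $p_0T\ge1/4$.

Take $E=\{Q>p_0+\tau^2+\Delta/2\}$. By Chebyshev's inequality, its probability under $p_0$ is at most $64/(c\lambda^2)$. By Cantelli's inequality, its probability under $p_1$ is at least $c/(c+576)$. Fix $\lambda$ so that the first is at most half the second.

The two laws of $D$ satisfy $1+\chi^2=(1+\Delta^2/(p_0(1-p_0)))^T\le e^{2\lambda^2}$. The minimum of their densities thus has mass at least $\frac12e^{-2\lambda^2}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). At every dataset, an estimator misses one of the two target values by at least half their difference. This gives the claim. ∎

## C PROOFS OF PROPOSITIONS 1 AND 2

### C.1 A market with cells

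Let $4\le d\le T$ be a power of two and put $K=T/d$. Each day has a feature $i_t$, uniform on $\{1,\dots,d\}$. Independently, the return ranks of three stocks are a uniformly random cyclic shift of $(1,2,3)$. Days are independent. Every stock's rank is uniform given the feature, so $H_0$ holds.

For $\sigma\in\{\pm1\}^d$, the formula $f_\sigma$ assigns stock $n$ the value $\sigma(i_t)n$. Its daily rank correlation is $\sigma(i_t)V_t$, where $V_t=1$ with probability $1/3$ and $V_t=-1/2$ otherwise.

Fix weights $w$ and put $p_r=T^{-1}\sum_tw_t^r$. By evaluating the $d$ rows of a Hadamard matrix and inverting, a searcher obtains
$$Y_i=S_i+\tau\sqrt K\,N_i',\qquad S_i=\sum_tw_tV_t\mathbf 1\{i_t=i\},$$
with independent standard normals $N_i'$. The sum $S_i$ has mean zero. Its cumulants of orders $r=2,3,4$ are $\kappa_rp_r$, where
$$\kappa_2=K/2,\qquad\kappa_3=K/4,\qquad\kappa_4=\tfrac38K(1-2/d).$$

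**Lemma 6.** *Let $\tau\in[0,1]$ and $\max_t|w_t|\le K^{3/4}$. For every polynomial $h$ of degree at most four with coefficients in $[-1,1]$,*
$$\operatorname{Var}\Big(d^{-1}\sum_ih(Y_i/\sqrt K)\Big)\le C(1+p_4)^2/d.$$

*Proof.* For $2\le r\le8$, we have $K^{1-r/2}\,T^{-1}\sum_t|w_t|^r\le(1+p_4)^{r/4}$. This follows from Hölder's inequality for $r\le4$, and from $|w_t|^r\le w_t^4K^{3(r-4)/4}$ otherwise. So the $r$th cumulant of $Y_1/\sqrt K$ is at most $C(1+p_4)^{r/4}$ in absolute value.

No row contributes to two cells. The mixed cumulants of one unweighted row are therefore $O(d^{-2})$, and those of $(Y_1,Y_2)/\sqrt K$ are at most $C(1+p_4)^{r/4}/d$ in absolute value. Expand variances and covariances by the moment–cumulant formula. Every term in the covariance of two different cells contains a mixed cumulant. ∎

### C.2 Proposition 1

Choose $d\le\min(M-1,T^{2/3})$ with $d/\sqrt T\to\infty$. The searcher computes $Q=d^{-1}\sum_iY_i^3/\kappa_3$. If $Q>1/2$, it makes one more evaluation, with $\sigma(i)=\operatorname{sign}Y_i$. For weights $\pm1$, $Q$ has mean $p_3$ and variance $O(K/d)=o(1)$.

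After permutation, the daily rank correlation is uniform on the list $(1,\frac12,\frac12,-\frac12,-\frac12,-1)$. This is the law of $V_t$ times a fair sign. Hence $p_3\to0$, and with probability tending to one the extra evaluation is not made. Hoeffding's inequality then gives $A^*=O_P(\sqrt{\log d})$.

In the real run $p_3=1$, and the extra evaluation is made with probability tending to one. By Lemma 6 with $\tau=0$, the average of $S_i^2/K$ tends to $1/2$, and that of $S_i^4/K^2$ is at most $2$ with probability tending to one. By the Paley–Zygmund inequality, a constant fraction of cells then have $|S_i|\ge\sqrt K/2$.

Given $(S_i)$, the terms $S_i\operatorname{sign}Y_i$ are independent with nonnegative means. On those cells the means are at least $c\sqrt K$. The total variance is at most $\sum_iS_i^2=O_P(T)$. So the last answer is at least $c'\sqrt d-O_P(1)$, which exceeds all $R$ replicates with probability tending to one. ∎

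### C.3 Proposition 2

**One detector.** Choose $d$ between $C_0T^{2/3}$ and $2C_0T^{2/3}$, with $C_0$ a large constant. Put $v=\kappa_2+\tau^2K$ and
$$Q=\frac1d\sum_i\Big(\frac{Y_i^4-6vY_i^2+3v^2}{\kappa_4}-\frac{2Y_i^3}{\kappa_3}+\frac{Y_i^2-\tau^2K}{\kappa_2}\Big).$$
Its mean is
$$\rho=p_4-2p_3+p_2+\frac{3\kappa_2^2}{\kappa_4}(p_2-1)^2\ \ge\ T^{-1}\sum_tw_t^2(w_t-1)^2+(p_2-1)^2,$$
and $\rho=0$ for $w\equiv1$.

Call $w$ *far* if $T^{-1}\sum_t(w_t-1)^2>1/16$. Since $(w-1)^2=2w(w-1)+1-w^2$, this average is at most $3\sqrt\rho$. Far weights thus have $\rho\ge\rho_0:=48^{-2}$. Also $w^4\le4w^2(w-1)^2+16$. So when $\max_t|w_t|\le K^{3/4}$, Lemma 6 gives
$$\operatorname{Var}Q\le CK^2(1+\rho)^2/d\le CC_0^{-3}(1+\rho)^2.$$

The detector *passes* if $Q\le\rho_0/2$ and $\max_i|Y_i|\le K^{3/4}/2$. For large $C_0$ and $T$, it passes $w\equiv1$ with probability at least $0.95$, by the Chebyshev and Bernstein inequalities.

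It passes far weights with probability at most $0.7$. If $\max_t|w_t|\le K^{3/4}$, this follows from Chebyshev's inequality. Otherwise take $t$ with $|w_t|>K^{3/4}$ and condition on everything except $V_t$. The two possible values of $Y_{i_t}$ differ by more than $K^{3/4}$. At most one passes, and it has probability at most $2/3$.

**Amplification.** A *bank* consists of $\lfloor(M-1)/d\rfloor$ independent copies of this market. It *accepts* if at least 80% of its detectors pass. For small $c$, Hoeffding's inequality shows that it rejects $w\equiv1$, or accepts a given far $w$, with probability at most $\theta$.

**The two problems.** Both markets contain $\lceil\theta^{-2}\rceil$ independent banks and one more formula $f_0$. In the first market $X_t(f_0)=0$, and in the second $X_t(f_0)=1/2$. Both searchers pick a bank at random, run it, and evaluate $f_0$. The first reports $1$ if the bank accepts. The second also requires the answer for $f_0$ to exceed $\sqrt T/4$. The first two claims follow, since $e^{-T/128}\le\theta$ for small $c$.

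For the third, assume $R\theta\le1$ and couple the two problems with the same banks, seeds, jitter and coins. The $R$ runs use distinct banks except with probability $R^2\theta^2\le R\theta$. Given distinct banks, each weight vector is independent of the bank it meets.

If $w$ is far, the two reports differ with probability at most $\theta$. If not, then $p_1\ge3/4$ and the weighted score of $f_0$ in the second market is at least $3\sqrt T/8$. The reports then differ with probability at most $e^{-T/128}\le\theta$. A union bound over the first disagreement finishes the proof. ∎

## D PROOF OF PROPOSITION 3

Here $\varepsilon^2=M/(\tau^2T)$, which we may assume small.

**Lemma 7.** *Suppose two laws of bounded, mean-zero rows have the same joint moments through order $k\in\{2,3\}$. For every searcher, the transcripts produced by $T$ i.i.d. rows from each are within $C\sqrt T\varepsilon^k$ in total variation, where $C$ depends only on the bound on the rows.*

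*Proof.* Following Zhilova (2020), we pass through a row with a Gaussian part. Let $X$ have the first law, let $G$ be a centred Gaussian function with its covariance, and let $B$ be Bernoulli$(1/8)$, all independent. The row $G/\sqrt2+2BX$ matches three moments of $X$. Starting from either law, replace the rows one at a time by copies of this row.

Suppose $n$ rows have been replaced, and let $\Xi$ be either version of the next. Condition on the seed and on all other rows, apart from the Gaussian parts of the $n$ replaced ones. Put $x=\Xi[y]/(\tau\sqrt T)$, in the notation of Appendix A. Without $\Xi$, the answers come from a Gaussian evaluator with covariance $\Omega=I+\frac n2\mathbb E_\Xi xx^\top$. Take this as the reference law, independent of $\Xi$.

Let $\Omega=HH^\top$ be the Cholesky factorisation. The innovations $\zeta=H^{-1}(y-m[y])$ are independent standard normals. For fixed $\Xi$, the coordinates of $e=H^{-1}x$ are predictable. Moreover $|e|\le|x|$, and $\mathbb E_\Xi ee^\top\preceq(2/n)I$ when $n\ge1$. Define
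$$\Lambda_j(\lambda)=\exp\sum_{i\le j}\big(\lambda e_i\zeta_i-\tfrac12\lambda^2e_i^2\big).$$
Adding $\Xi$ has likelihood ratio $\mathbb E_\Xi\Lambda_M(1)$.

We have $|\Lambda_j(\lambda)|^2\le\Lambda_j(4\operatorname{Re}\lambda)^{1/2}e^{3|\lambda|^2|x|^2}$. For fixed $y$, each coordinate of $x$ is sub-Gaussian at scale $C\varepsilon/\sqrt M$. The Cauchy–Schwarz and Jensen inequalities therefore give $\mathbb E|\Lambda_j(\lambda)|^2\le C$ for $|\lambda|\le c/\varepsilon$.

Apply the Gaussian Poincaré inequality to each increment of the martingale $\mathbb E_\Xi\Lambda_j$, then conditional Jensen, then the bound on $\mathbb E_\Xi ee^\top$:
$$\mathbb E|\mathbb E_\Xi\Lambda_M-1|^2\le|\lambda|^2\sum_j\mathbb E|\mathbb E_\Xi e_j\Lambda_j|^2\le|\lambda|^2\,\mathbb E\sum_j|\mathbb E_\Xi e_j\Lambda_M|^2\le\frac{C}{n\varepsilon^2}.$$
For the two versions of $\Xi$, the Taylor coefficients of $\mathbb E_\Xi\Lambda_M(\lambda)$ agree through order $k$. The contour integral of Lemma 2 bounds the cost of this replacement by $C\varepsilon^k/\sqrt n$. For $n=0$, the bound $\mathbb E|\Lambda_M|^2\le C$ gives $C\varepsilon^{k+1}$. Sum over $n<T$. ∎

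Let $k=3$ if $\mathbb Ew^3=1$, and $k=2$ otherwise. Applying Lemma 7 to $X$ and $wX$ gives $|\mathbb EP^*(E\mid D)-P_0(E)|\le C\sqrt T\varepsilon^k$.

For the second moment we use two replicates, as in Hoeffding (1952). Regard two runs as one search of length $2M$ over two copies of $\mathcal F$. With $w'$ and $X'$ independent copies, the rows $(wX,w'X)$ and $(X,X')$ have the same moments through order $k$. Hence $|\mathbb EP^*(E\mid D)^2-P_0(E)^2|\le C\sqrt T\varepsilon^k$. Expanding the square gives $\mathrm{err}^2\le C\sqrt T\varepsilon^k$, which is Proposition 3. ∎
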